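# SECANT ESTIMATES ALONG THE ITERATES IN PROJECTION-TYPE METHODS FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract* Sun (2009) suggested replacing the Lipschitz constant in a predictor–corrector projection method by the largest secant quotient $L$ seen between consecutive iterates. We ask what this number certifies for solvable monotone Lipschitz problems in $R^n$. Used alone, it lets both Sun's method and the extragradient method cycle. For the extragradient method with step-size $\beta$, we add the largest one-sided quotient $\ell$ seen between a predictor and the next iterate. For equations, the method converges if the limiting values satisfy $\beta^2L^2+\beta\ell<1$. Whenever $\beta,L,\ell>0$ and $\beta^2L^2+\beta\ell>1$, it has an attracting cycle for some smooth strongly monotone equation in some dimension. The same criterion holds over all closed convex sets if $\beta\ell\ge 1/2$ or $\ell=0$. For every value of $\beta\ell$ in $(0,1/2)$, constraints can make it insufficient.

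**Keywords**: Optimization, variational inequality problems, extragradient method, adaptive step-size, Lipschitz estimate, periodic orbit

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a monotone mapping $F:R^n\to R^n$, the problem VI$(F,\Omega)$ asks for $u^*\in\Omega$ with

$$\langle F(u^*),u-u^*\rangle\ge0\qquad\forall u\in\Omega. \tag{1.1}$$

For $\Omega=R^n$ it is the equation $F(u^*)=0$. Linearly constrained problems lead to

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\Omega=X\times Y. \tag{1.2}$$

Linear and semidefinite programs have this form with $f$ constant.

Sun [13] solves (1.2) by a method that forms a predictor $\bar x^k$ and then corrects it. Its step-size depends on the Lipschitz constant of $f$, which the convergence proof takes as known. For computation, Section 3 of [13] suggests, after Shi and Shen [10], the estimate

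$$L_k=\max\{L_{k-1},\ \|f(x^k)-f(x^{k-1})\|/\|x^k-x^{k-1}\|\}, \tag{1.3}$$

and a variant with numerator $\langle f(x^k)-f(x^{k-1}),x^k-x^{k-1}\rangle$. The proof, however, applies the Lipschitz bound to the pair $(x^k,\bar x^k)$, which neither estimate examines. This raises our question: *what do secants between consecutive iterates certify in a two-stage method, and exactly how much else is needed?*

The adaptive rules known to us for two-stage methods examine the iterate and its predictor. Examples are Khobotov's backtracking [5] for the extragradient method [7] and the running estimate of Yang and Liu [15]. Steps that pass such a test fit the framework of Solodov and Svaiter [12] and do not increase the distance to any solution. Consecutive iterates are known to suffice for methods with one evaluation per iteration; see Malitsky [8] and the recent papers [9, 11]. They are also used to choose primal–dual steps in linear programming [1]. Those methods have no separate predictor at which $F$ could be steep without being noticed. We know of no analysis of (1.3) for a two-stage method.

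We show that Sun's method can cycle with either estimate. We then answer the question for the basic two-stage method, the extragradient method, on solvable monotone Lipschitz problems. Let $L$ be the limit of (1.3), applied to $F$. Let $\ell$ be the corresponding limit for the one-sided quotient $\langle\Delta F,\Delta u\rangle/\|\Delta u\|^2$, taken between the predictor and the *next* iterate.

- For equations, every step-size rule that stays below
$$\frac{2}{\ell+\sqrt{\ell^2+4L^2}} \tag{1.4}$$
converges. Every rule that exceeds (1.4) somewhere fails on some problem. Rules are taken to be continuous and nonincreasing in $L$ and $\ell$.
- The resulting criterion $\beta^2L^2+\beta\ell<1$ remains sufficient over all closed convex sets if $\beta\ell\ge1/2$ or $\ell=0$. It is insufficient for each $\beta\ell\in(0,1/2)$.
- The step-size $\theta/L_k$ with $0<\theta<1$ works for all constraint sets, constant shifts of $F$ and initial data if and only if $F$ is affine with skew-symmetric linear part.

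The criterion admits steps that fail the predictor test by an arbitrarily large factor and move away from the solution. Our proof therefore adds Fukushima's regularized gap function [3] to the squared distance. Residual-type Lyapunov functions for the extragradient method appear in [2, 14], under a global Lipschitz restriction on the step-size. Disproving convergence by interpolating a cycle is also an established idea; see [4].

Section 2 states the algorithm and proves convergence. Section 3 constructs the cycles. Section 4 records what remains open.

## 2. Algorithm and Convergence

We write $P_\Omega$ for the Euclidean projection and use its characterization

$$\langle v-P_\Omega(v),z-P_\Omega(v)\rangle\le0\qquad\forall v\in R^n,\ z\in\Omega. \tag{2.1}$$

For $u\in\Omega$ and $\beta>0$, the regularized gap function is

$$G_\beta(u)=\max_{z\in\Omega}\{2\beta\langle F(u),u-z\rangle-\|u-z\|^2\}.$$

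The maximum is attained at $z=P_\Omega[u-\beta F(u)]$. The choice $z=u$ shows that $G_\beta(u)\ge0$. Thus $\langle F(u),u-z\rangle\ge0$ at the maximizer, and $G_\beta(u)$ is nondecreasing in $\beta$.

**Definition 2.1.**

(a) For $u\ne v$, the *secant quotient* and the *one-sided quotient* are

$$L(u,v)=\frac{\|F(u)-F(v)\|}{\|u-v\|},\qquad \ell(u,v)=\frac{\langle F(u)-F(v),u-v\rangle}{\|u-v\|^2}.$$

Both are set to zero when $u=v$.

(b) A *step-size rule* is a continuous function $\Gamma:(0,\infty)\times[0,\infty)\to(0,\infty)$ that is nonincreasing in each argument.

**Algorithm 2.1**

**Step 0.** Choose a step-size rule $\Gamma$, a point $u^0\in\Omega$, and numbers $L_0>0$, $\ell_0\ge0$. Let $k=0$.

**Step 1.** With $\beta_k=\Gamma(L_k,\ell_k)$, compute

$$\bar u^k=P_\Omega[u^k-\beta_kF(u^k)],\qquad u^{k+1}=P_\Omega[u^k-\beta_kF(\bar u^k)].$$

**Step 2.** Update

$$L_{k+1}=\max\{L_k,L(u^k,u^{k+1})\},\qquad \ell_{k+1}=\max\{\ell_k,\ell(\bar u^k,u^{k+1})\}.$$

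Increase $k$ by one and return to Step 1.

Step 2 needs no additional evaluation of $F$. For numbers $\theta,h\ge0$ we consider three conditions:

- **(C1)** $\Omega$ is an affine subspace and $\theta^2+h<1$;
- **(C2)** $\theta^2+\max\{h,1/2\}<1$;
- **(C3)** $\theta+h<1$.

**Lemma 2.1.** Let $F$ be monotone and let $\theta,h$ satisfy one of (C1)–(C3). There are $\lambda\ge0$ and $\delta>0$, depending only on $\theta,h$ and that condition, with the following property. Suppose $u\in\Omega$, $\beta>0$, $\bar u=P_\Omega[u-\beta F(u)]$, $u^+=P_\Omega[u-\beta F(\bar u)]$, and

$$\beta L(u,u^+)\le\theta,\qquad\beta\ell(\bar u,u^+)\le h. \tag{2.2}$$

Then for every $z\in\Omega$,

$$\|u^+-z\|^2+\lambda G_\beta(u^+)+2\beta\langle F(\bar u),\bar u-z\rangle+\delta\|u-\bar u\|^2\le\|u-z\|^2+\lambda G_\beta(u). \tag{2.3}$$

**Proof.** Put $\mu=1-h\in(0,1]$ and

$$a=\bar u-u,\qquad d=u^+-u,\qquad c=\bar u-u^+=a-d,$$

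$$p=\beta(F(\bar u)-F(u)),\qquad r=\beta(F(u^+)-F(u)).$$

By (2.1), the vectors $\bar\nu=-\beta F(u)-a$ and $\nu=-\beta F(\bar u)-d$ are outward normals to $\Omega$ at $\bar u$ and $u^+$, respectively. Hence $\langle\nu,d\rangle\ge0$, and the numbers

$$s_1=\langle\bar\nu,a\rangle,\qquad s_2=\langle\bar\nu,c\rangle,\qquad s_3=-\langle\nu,c\rangle$$

are nonnegative. They vanish if $\Omega$ is an affine subspace. Note that $p=c+\bar\nu-\nu$.

Assumption (2.2) says that $\|r\|\le\theta\|d\|$ and $\langle p-r,c\rangle\le h\|c\|^2$. The second inequality can be written as

$$\langle r,c\rangle\ge\mu\|c\|^2+s_2+s_3. \tag{2.4}$$

In particular $\|c\|\le\theta\|d\|/\mu$, and so

$$\|a\|\le(1+\theta/\mu)\|d\|. \tag{2.5}$$

Monotonicity gives $\langle r,d\rangle\ge0$ and

$$0\le\langle p,a\rangle=\langle c,a\rangle+s_1-\langle\nu,d\rangle+s_3\le\langle c,d\rangle+\|c\|^2+s_1+s_3. \tag{2.6}$$

We first estimate the change in distance. Let

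$$D=\|u-z\|^2-\|u^+-z\|^2-2\beta\langle F(\bar u),\bar u-z\rangle.$$

Substituting $\beta F(\bar u)=-d-\nu$ and using $\langle\nu,u^+-z\rangle\ge0$, we get

$$D=\|d\|^2+2\langle d,c\rangle+2\langle\nu,\bar u-z\rangle\ge\|d\|^2+2\langle d,c\rangle-2s_3. \tag{2.7}$$

By (2.6), this implies

$$D\ge\|d\|^2-2\|c\|^2-2s_1-4s_3. \tag{2.8}$$

We next estimate the change in the gap function. Evaluation at the maximizer $\bar u$ gives $G_\beta(u)=\|a\|^2+2s_1$. Since $\beta F(u^+)=r-a-\bar\nu$, every $v\in\Omega$ satisfies

$$\begin{aligned}2\beta\langle F(u^+),u^+-v\rangle-\|u^+-v\|^2&=2\langle r-a,u^+-v\rangle-\|u^+-v\|^2+2\langle\bar\nu,v-\bar u\rangle+2s_2\\&\le\|a-r\|^2+2s_2.\end{aligned}$$

Using $a=d+c$, $\langle r,d\rangle\ge0$ and (2.4), we obtain

$$\begin{aligned}G_\beta(u)-G_\beta(u^+)&\ge2\langle a,r\rangle-\|r\|^2+2s_1-2s_2\\&\ge2\mu\|c\|^2+2s_1+2s_3-\theta^2\|d\|^2.\end{aligned} \tag{2.9}$$

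Adding $\lambda\ge0$ times (2.9) to (2.8) gives

$$D+\lambda\big(G_\beta(u)-G_\beta(u^+)\big)\ge(1-\lambda\theta^2)\|d\|^2+2(\lambda\mu-1)\|c\|^2+2(\lambda-1)s_1+2(\lambda-2)s_3.$$

Under (C1), take $\lambda=1/\mu$ and recall that $s_1=s_3=0$. Under (C2), take $\lambda=\max\{1/\mu,2\}$. In both cases $\lambda\theta^2<1$, and the right side is at least $(1-\lambda\theta^2)\|d\|^2$.

Under (C3), take $\lambda=0$. By (2.4), $s_3\le s_3/\mu\le\langle r,c\rangle/\mu-\|c\|^2$. Hence (2.7) yields

$$D\ge\|d\|^2+2\langle d-r/\mu,c\rangle+2\|c\|^2\ge\|d\|^2-\tfrac12\|d-r/\mu\|^2\ge\tfrac12(1-\theta^2/\mu^2)\|d\|^2.$$

In all three cases the lower bound is a positive multiple of $\|d\|^2$. Now (2.5) gives (2.3). Q.E.D.

**Theorem 2.1.** Let $F$ be monotone and Lipschitz continuous, and let VI$(F,\Omega)$ have a solution. In Algorithm 2.1, the sequences $L_k,\ell_k,\beta_k$ have finite limits $L,\ell,\beta$, with $\beta>0$. Suppose that $\theta=\beta L$ and $h=\beta\ell$ satisfy one of (C1)–(C3). Then:

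(a) $\{u^k\}$ converges to a solution, and $\sum_k\|u^k-\bar u^k\|^2<\infty$.

(b) There are $k_0$ and $C$, depending on the run, such that the average $\hat u^K$ of $\bar u^{k_0},\dots,\bar u^{k_0+K-1}$ with weights $\beta_k$ satisfies

$$\langle F(z),\hat u^K-z\rangle\le\frac{\|u^{k_0}-z\|^2+C}{2\beta K}\qquad\forall z\in\Omega,\ K\ge1.$$

**Proof.** The sequences $L_k$ and $\ell_k$ are nondecreasing, and they are bounded because $F$ is Lipschitz. Hence $\beta_k$ is nonincreasing with limit $\beta=\Gamma(L,\ell)>0$.

Increase $\theta$ and $h$ slightly so that the same condition still holds. Since $\beta_kL_{k+1}\to\beta L$ and $\beta_k\ell_{k+1}\to\beta\ell$, assumption (2.2) then holds for all $k$ from some $k_0$ on. Put

$$V_k(z)=\|u^k-z\|^2+\lambda G_{\beta_k}(u^k)\ge0.$$

Lemma 2.1, monotonicity of $F$ and $G_{\beta_{k+1}}\le G_{\beta_k}$ give

$$V_{k+1}(z)+2\beta_k\langle F(z),\bar u^k-z\rangle+\delta\|u^k-\bar u^k\|^2\le V_k(z)\qquad(k\ge k_0). \tag{2.10}$$

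Summation proves (b).

If $z$ is a solution, the middle term in (2.10) is nonnegative. Thus $V_k(z)$ is nonincreasing for $k\ge k_0$, the sequence $\{u^k\}$ is bounded, and the series in (a) converges.

Let $u^{k_j}\to u^*$. Passing to the limit in the predictor gives $u^*=P_\Omega[u^*-\beta F(u^*)]$, so $u^*$ is a solution. Moreover,

$$G_{\beta_k}(u^k)\le2\beta_k\|F(u^k)\|\,\|u^k-\bar u^k\|\to0.$$

Hence $V_{k_j}(u^*)\to0$. Since $V_k(u^*)$ is eventually nonincreasing, $u^k\to u^*$. Q.E.D.

The hypothesis can be guaranteed in advance. For $\eta\in(0,1)$, the rules

$$\Gamma_1=\frac{2\eta}{\ell+\sqrt{\ell^2+4L^2}},\qquad\Gamma_2=\min\Big\{\Gamma_1,\frac{\eta}{\sqrt2L}\Big\},\qquad\Gamma_3=\frac{\eta}{L+\ell}$$

satisfy the inequalities in (C1), (C2) and (C3), respectively, for all $(L,\ell)$.

For (1.2), the matrix $A$ cancels from the numerator of the one-sided quotient. If $\ell_0$ is a Lipschitz constant of $f$, then $\ell_k\equiv\ell_0$. In that case secants between consecutive iterates replace all knowledge of $\|A\|$. The next theorem identifies the mappings for which these secants need no help at all.

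**Theorem 2.2.** Let $F$ be monotone and Lipschitz continuous, and use $\beta_k=\theta/L_k$ with $\theta\in(0,1)$. The following are equivalent.

(a) For every $q\in R^n$ and every closed convex $\Omega$ such that VI$(F+q,\Omega)$ is solvable, Algorithm 2.1 converges to a solution from every $u^0\in\Omega$ and $L_0>0$.

(b) $F$ is affine with skew-symmetric linear part.

**Proof.** Assume (b). The iterates do not depend on $\ell_0$, so take $\ell_0=0$. Then $\ell_k\equiv0$, and (C3) holds.

Assume (a), and suppose that $\ell(v,v')>0$ for some $v,v'$. Let $\Omega$ be the segment $[v,v']$, let $q=-(F(v)+F(v'))/2$, and let $u^0=v$. Then

$$\langle F(v)+q,v'-v\rangle<0<\langle F(v')+q,v'-v\rangle.$$

The problem is solvable, but $v$ is not a solution. For small $L_0$ we get $\bar u^0=v'$ and $u^1=v$. Hence $L_1=L_0$ and the method stays at $v$, a contradiction.

Thus all one-sided quotients vanish. For $F_0=F-F(0)$, this gives $\langle F_0(v),v\rangle=0$ and then $\langle F_0(v),v'\rangle=-\langle F_0(v'),v\rangle$. The right side is linear in $v$, so $F_0$ is linear and skew-symmetric. Q.E.D.

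In particular, the secant estimate alone is sound in the extragradient method for linear and semidefinite programs that have a saddle point.

## 3. Cycling Examples and Sharpness

We begin with Sun's method. It works with $w=(x,y,z)\in W=X\times Y\times R^m$ and parameters $\beta>0$ and $\sigma,\tau\in(0,1)$. Put $e=Ax-z-b$ and $\kappa=\sigma/(1-\sigma)$. One iteration is

$$\bar z=z-\kappa e,\qquad\bar y=P_Y[y-\beta\bar z],\qquad\bar x=P_X[x-\beta(f(x)-A^\top\bar y)],$$

$$g=\begin{pmatrix}x-\bar x+\beta(f(\bar x)-f(x))+\kappa^2A^\top e\\y-\bar y+\beta(A\bar x-\bar z-b)\\-\kappa^2e\end{pmatrix},\qquad w^+=P_W\Big[w-(1-\tau)\frac{\|w-\bar w\|^2}{\|g\|^2}g\Big].$$

**Example 3.1.** Let the parameters be any functions of the current Lipschitz estimate, and let $\beta,\sigma,\tau$ be their initial values. Take the constraints of the first test problem in [13]: $X=R^5_+$, $Y=R_+$, $A=\mathbf 1^\top$ and $b=10$. With $\gamma=1-\tau$, define

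$$f_i(x)=\psi(x_i-2)/\beta,\qquad\psi(t)=\max\{-1,\min\{1,4t/\gamma\}\}.$$

This mapping is monotone and Lipschitz, and the only solution in $x$ is $x^*=2\cdot\mathbf 1$.

Let $v=(1,-1,0,0,0)^\top$ and consider $w=(x^*+tv,0,0)$ with $\gamma/4\le|t-1|\le3\gamma/4$. Then $e=\bar z=\bar y=0$ and $\beta f(x)=v$, so

$$\bar x=x^*+(t-1)v,\qquad g=(\operatorname{sign}(t-1)\,v,\,0,\,0).$$

The iteration replaces $t$ by $t-\gamma\operatorname{sign}(t-1)$. The new value lies in the same set, on the other side of $1$. Hence every such point has period two. Since $f(x^k)\equiv v/\beta$, neither estimate of [13] ever changes, and the cycle persists.

We now turn to Algorithm 2.1. The following consequence of Kirszbraun's theorem reduces the construction of an example to finitely many inequalities.

**Lemma 3.1.** Let finitely many pairs $(z_i,v_i)\in R^n\times R^n$ satisfy $\langle v_i-v_j,z_i-z_j\rangle>0$ for $i\ne j$. For every sufficiently small $\varepsilon>0$, there is a $C^\infty$, Lipschitz, strongly monotone $F$ with $F(z)=v_i+\varepsilon(z-z_i)$ near each $z_i$.

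**Proof.** For small $\varepsilon$, the vectors $v_i'=v_i-\varepsilon z_i$ satisfy the same strict inequalities. Hence there are disjoint closed balls $B_i$ about the $z_i$, and a number $\gamma>0$, such that

$$\langle v_i'-v_j',z-z'\rangle\ge\gamma\|v_i'-v_j'\|^2\qquad(z\in B_i,\ z'\in B_j).$$

The map $T(z)=z-2\gamma v_i'$, $z\in B_i$, is therefore nonexpansive on $\bigcup_i B_i$. By Kirszbraun's theorem [6], it has a nonexpansive extension to $R^n$. Then $(I-T)/(2\gamma)$ is monotone, Lipschitz and equal to $v_i'$ on $B_i$. Convolve it with a smooth probability density of small support, and add $\varepsilon I$. Q.E.D.

A *cycle* on a closed convex cone $\Omega$ consists of $N$-periodic sequences $u_k,\bar u_k,F_k,\bar F_k$ with

$$\bar u_k=P_\Omega[u_k-F_k],\qquad u_{k+1}=P_\Omega[u_k-\bar F_k].$$

Indices are taken modulo $N$. If $\Omega$ is the whole space, the points determine the values:

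$$F_k=u_k-\bar u_k,\qquad \bar F_k=u_k-u_{k+1}. \tag{3.1}$$

Define

$$p_{jk}=\langle F_k-F_j,u_k-u_j\rangle,\quad q_{jk}=\langle\bar F_k-\bar F_j,\bar u_k-\bar u_j\rangle,\quad r_{jk}=\langle\bar F_k-F_j,\bar u_k-u_j\rangle.$$

Call the cycle *strict* if $p_{jk},q_{jk}>0$ for $j\ne k$ and $r_{jk}>0$ for all $j,k$. The $2N$ points of a strict cycle are distinct. By Lemma 3.1, they form an extragradient orbit with step-size $1$ for a smooth, Lipschitz, strongly monotone mapping.

In all our cycles the vector

$$(B,E,C,H)=\big(\|u_{k+1}-u_k\|^2,\ \|F_{k+1}-F_k\|^2,\ \|\bar u_k-u_{k+1}\|^2,\ r_{k+1,k}\big)$$

is independent of $k$. The two quotients measured by Algorithm 2.1 are $\sqrt{E/B}$ and $H/C$.

Cycles of a common period can be combined. To give a cycle *weight* $\omega\ge0$, multiply all its vectors by $\sqrt\omega$. Then place the weighted cycles in orthogonal spaces and take the product of their cones. The result is a cycle, and each of $p,q,r,B,E,C,H$ is the corresponding weighted sum. The individual cycles need not be monotone.

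**Lemma 3.2.** For every integer $m\ge2$ there are cycles of period $N=4m^2$ with the data in Table 1. Cycles 1–5 are unconstrained, and cycle 6 is on $R^N_+$.

Table 1: The six basic cycles ($j\ne k$)

| Cycle | $p_{jk}$ | $q_{jk}$ | $r_{jk}$ | $r_{kk}$ | $(B,E,C,H)$ |
|---|---|---|---|---|---|
| 1 | $0$ | $0$ | $0$ | $0$ | $(2,2,1,0)$ |
| 2 | $0$ | $\ge2$ | $\ge1$ | $0$ | $(2,0,2,2)$ |
| 3 | $\ge1/m$ | $\ge-1$ | $0$ | $0$ | $(1-m/N,\ 2/m,\ 0,\ 0)$ |
| 4 | $0$ | $0$ | $1$ | $1$ | $(0,0,1,1)$ |
| 5 | $0$ | $\ge-20$ | $\ge-10$ | $-1$ | $(50-100/N,\ 20,\ 14,\ 4)$ |
| 6 | $0$ | $2$ | $1$ | $\ge1$ | $(0,\ 2/m^2,\ 1/m^2,\ 1)$ |

**Proof.** Let $e_k$ be the unit vectors of $R^N$ and put $\hat e_k=e_k-\mathbf 1/N$, so that $\sum_k\hat e_k=0$. In cycles 1–5 the values are given by (3.1).

*Cycle 1.* Let $J$ be the rotation of $R^2$ by a right angle. Take $u_k=J^k(1,0)^\top$ and $\bar u_k=u_k+Ju_k$. Then $F_k=-Ju_k$ and $\bar F_k=-J\bar u_k$. The row follows from skew-symmetry of $J$.

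*Cycle 2.* Take $u_k=\bar u_k=e_k$. Then $F_k=0$ and $r_{jk}=\langle e_k-e_{k+1},e_k-e_j\rangle$. This equals $0$ for $j=k$, $2$ for $j=k+1$, and $1$ otherwise. Also $q_{jk}=r_{jk}+r_{kj}$.

*Cycle 3.* Put $d_k=m^{-1/2}\sum_{l=0}^{m-1}\hat e_{k-l}$, $u_0=0$ and $\bar u_k=u_{k+1}=u_k+d_k$. The sequences are periodic because $\sum_k d_k=0$, and $F_k=\bar F_k=-d_k$. For $0\le i\le N/2$,

$$\rho_i:=\langle d_k,d_{k+i}\rangle=\max\{1-i/m,0\}-m/N.$$

If $j$ and $k$ are at cyclic distance $i\ge1$, then

$$p_{jk}=\Big\langle d_0-d_i,\sum_{l=0}^{i-1}d_l\Big\rangle=\rho_0-\rho_i\in[1/m,1].$$

Furthermore,

$$q_{jk}=p_{jk}-\|d_j-d_k\|^2=-p_{jk},\qquad r_{jk}=p_{jk}+\langle d_j-d_k,d_k\rangle=0.$$

Finally $r_{kk}=0$, $B=\rho_0$ and $E=2(\rho_0-\rho_1)$.

*Cycle 4.* In $R$, take $u_k=1$ and $\bar u_k=0$. Then $F_k=1$ and $\bar F_k=0$.

*Cycle 5.* Put

$$d_k=5\hat e_k+5\hat e_{k-1},\qquad a_k=3\hat e_k+4\hat e_{k-1}+3\hat e_{k-2},$$

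and take $u_0=0$, $u_{k+1}=u_k+d_k$, $\bar u_k=u_k+a_k$. Then $F_k=-a_k$, $\bar F_k=-d_k$ and $B=50-100/N$.

The coefficients of $a_k$ and of $d_k$ both sum to $10$. So every difference of two values is unchanged when $\hat e$ is replaced by $e$, and is orthogonal to $\mathbf 1$. We may therefore make this replacement in computing all the other entries. After it, the nonzero inner products are

$$\langle d_0,d_i\rangle=50,25\quad(|i|=0,1),\qquad\langle a_0,a_i\rangle=34,24,9\quad(|i|=0,1,2),$$

$$\langle a_0,d_i\rangle=15,35,35,15\quad(i=-2,-1,0,1).$$

These give $E=20$ and $C=14$. For $1\le i\le N/2$ they give

$$p_{0i}=\Big\langle a_0-a_i,\sum_{l=0}^{i-1}d_l\Big\rangle=0$$

and the following values, listed for $i=1$, $i=2$ and $i\ge3$ in that order:

$$\begin{aligned}q_{0i}&=\Big\langle d_0-d_i,\ a_i-a_0+\sum_{l=0}^{i-1}d_l\Big\rangle=5,\ -5,\ -20,\\r_{i0}&=\Big\langle a_i-d_0,\ a_0-\sum_{l=0}^{i-1}d_l\Big\rangle=4,\ -1,\ -10,\\r_{-i,0}&=\Big\langle a_{-i}-d_0,\ a_0+\sum_{l=1}^{i}d_{-l}\Big\rangle=-1,\ -1,\ -10.\end{aligned}$$

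Also $r_{00}=34-35=-1$. Invariance under shifts of the index gives the row.

*Cycle 6.* On $R^N_+$, take $u_k=0$, $\bar u_k=e_k/m$, $F_k=-e_k/m$ and $\bar F_k=me_k$. Both projection equations hold. We have $q_{jk}=2$ and $r_{jk}=1$ for $j\ne k$, and $r_{kk}=1+1/m^2$. Q.E.D.

Cycle 1 is a rotation, which the secant quotient sees in full. In the next proof, cycles 2 and 3 hide it by lengthening the steps while hardly changing $F$ along the iterates. Cycle 2 also repairs the lack of monotonicity of cycle 3.

**Theorem 3.1.** Let $\Gamma$ be a step-size rule, let $L_0,\ell_0>0$, and put $\beta=\Gamma(L_0,\ell_0)$. Suppose that

$$\beta^2L_0^2+\beta\ell_0>1.$$

Then there are $n$, a $C^\infty$, Lipschitz, strongly monotone $F:R^n\to R^n$, and a nonempty open set of starting points from which Algorithm 2.1, with $\Omega=R^n$, approaches a nonconstant periodic orbit. Along these runs $L_k\equiv L_0$ and $\ell_k\equiv\ell_0$.

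**Proof.** Put $\theta=\beta L_0$ and $h=\beta\ell_0$. Since $\theta,h>0$ and $\theta^2+h>1$, there is $\omega>0$ with

$$\frac{\omega}{\omega+1}<\theta^2,\qquad\frac1{\omega+1}<h.$$

Combine cycles 1–4 with weights $\omega$, $\frac12+\frac1m$, $1$, $\frac1m$. By Table 1, $p_{jk}\ge1/m$ and $q_{jk}\ge2/m$ for $j\ne k$, and $r_{jk}\ge1/m$ for all $j,k$. The cycle is therefore strict. As $m\to\infty$,

$$(B,E,C,H)\to(2\omega+2,\ 2\omega,\ \omega+1,\ 1).$$

Fix $m$ so large that $E/B<\theta^2$ and $H/C<h$. Let $\tilde F$ interpolate the cycle as in Lemma 3.1, with $\varepsilon\in(0,1)$, and set $F=\tilde F/\beta$.

For small $\xi$, a step of size $\beta$ from $u_k+\xi$ has predictor $\bar u_k+(1-\varepsilon)\xi$ and ends at

$$u_{k+1}+(1-\varepsilon+\varepsilon^2)\xi.$$

By continuity, the two measured quotients stay below $L_0$ and $\ell_0$, so the step-size does not change. Since $0<1-\varepsilon+\varepsilon^2<1$, induction shows that every run started near $u_0$ approaches the cycle. Q.E.D.

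**Corollary 3.1.** Suppose a step-size rule gives convergence for all solvable monotone Lipschitz equations, in all dimensions and from all initial data. Then it is bounded everywhere by (1.4). In particular, no rule that depends on $L$ alone has this property.

**Proof.** The number (1.4) is the positive root $\beta$ of $\beta^2L^2+\beta\ell=1$. Theorem 3.1 gives the bound for $\ell>0$, and continuity gives it for $\ell=0$. The bound tends to zero as $\ell\to\infty$. Q.E.D.

Thus $\Gamma_1$ is the largest admissible rule for equations, up to the factor $\eta$. The same is true of $\Gamma_2$ for general convex sets in the range $\ell\ge L/\sqrt2$, where it equals $\Gamma_1$. We next show that the number $1/2$ in (C2) cannot be lowered.

**Theorem 3.2.** Let $\beta=\Gamma(L_0,\ell_0)$, $\theta=\beta L_0$ and $h=\beta\ell_0$. Suppose that

$$0<h<\frac12,\qquad\theta^2>1-\frac{24h}{23+2h}. \tag{3.2}$$

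Then Algorithm 2.1 has a nonconstant periodic orbit for some $C^\infty$, Lipschitz, strongly monotone mapping and some set $\Omega=R^{n'}\times R^N_+$. For each $h\in(0,1/2)$, condition (3.2) admits values of $\theta$ with $\theta^2+h<1$.

**Proof.** Combine cycles 1–6 with weights $\omega$, $9+\frac1m$, $\frac1m$, $\frac1m$, $1$, $1$. For $j\ne k$, Table 1 gives

$$p_{jk}\ge1/m^2,\qquad q_{jk}\ge1/m,\qquad r_{jk}\ge2/m,\qquad r_{kk}\ge1/m.$$

The cycle is strict, and as $m\to\infty$,

$$(B,E,C,H)\to(2\omega+68,\ 2\omega+20,\ \omega+32,\ 23).$$

At $\omega=23/h-32>0$, the limit of $H/C$ is $h$ and the limit of $E/B$ is $1-24h/(23+2h)$. Take $\omega$ slightly larger and then $m$ large. This gives $H/C<h$ and $E/B<\theta^2$. Interpolate by Lemma 3.1 and divide the mapping by $\beta$. Started at $u_0$, the algorithm follows the cycle and never changes its estimates.

The last assertion holds because $24h/(23+2h)>h$ for $0<h<1/2$. Q.E.D.

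Our last example shows that Lemma 2.1 covers steps that the usual predictor test rejects.

**Example 3.2.** Let $\Omega=R^2$ and $\beta=1$. For small $t>0$, prescribe

$$F(0,0)=(0,-t),\quad F(0,t)=(-1,0),\quad F(1,0)=(t^2/8,-t/2),\quad F(t,t)=(0,0).$$

The six pairwise products are $t^2$, $t^2/8$, $t^2$, $1+5t^2/8$, $t$ and $t^2(5-t)/8$. All are positive, so Lemma 3.1 applies. The step from $u=(0,0)$ has $\bar u=(0,t)$ and $u^+=(1,0)$, and

$$L(u,u^+)^2+\ell(\bar u,u^+)=\frac{t^2}4+\frac{t^4}{64}+\frac{1+5t^2/8}{1+t^2}=1-\frac{t^2}8+O(t^4)<1.$$

Yet $L(u,\bar u)>1/t$, and the distance to the unique solution $(t,t)$ grows from $\sqrt2\,t$ to nearly $1$.

## 4. Conclusion

Secants between consecutive iterates cannot in general replace the Lipschitz constant in Sun's method or in the extragradient method. This does not affect the convergence theorem of [13], which uses the true constant. For the extragradient method on solvable monotone Lipschitz problems, one additional one-sided quotient restores convergence. The dimension-free threshold is $\beta^2L^2+\beta\ell=1$ for equations, and also over general closed convex sets when $\beta\ell\ge1/2$.

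Three cases remain open. We have not treated equality in the threshold. The dimension of our cycles grows as the threshold is approached, so a fixed dimension may allow larger steps. For general convex sets and $0<h=\beta\ell<1/2$, we have shown only that the critical value of $\beta^2L^2$ lies between $(1-h)^2$ and $1-24h/(23+2h)$.
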